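# The Minimax Cost of Spatial Detrending in Expectile and Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A field of curves and responses is observed at $n$ sites of $\mathbb Z^N$, with an unknown $s$-Hölder trend added to both. The curves enter the model through $d\ge2$ fixed scores. Under geometric strong mixing, bounded densities, and moment and nondegeneracy conditions, we find the minimax error for estimating a $\beta$-Hölder conditional expectile at a point, for $0<\beta\le2$. Up to logarithmic factors, it is $n^{-a}$ with

$$a=\beta\min\Big\{\frac1{2\beta+d},\ \frac{s}{2s+N},\ \frac{2s}{(\beta+1-\gamma)N}\Big\}.$$

Here $\gamma\in[0,\min(\beta,1)]$ is the Hölder exponent of the design density and of the conditional probability of falling below the expectile. The last term shows that the design adaptivity of local linear fitting is lost, for every estimator, when $\beta>1$ and the trend is rough enough. On the same class, the exponent for the conditional quantile is $\min\{\beta/(2\beta+d),\ \min(\beta,1)s/(2s+N)\}$. Expectiles can therefore be estimated polynomially faster than quantiles exactly when $\beta>1$ and $s<\beta N/d$.

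**Keywords:** expectile regression; spatial trend; generated covariates; minimax lower bound; design adaptivity; information percolation

## 1. Introduction

The theory of nonparametric spatial regression usually assumes a stationary mixing field [1,2], whereas observed fields often have a trend. Laksaci, Bouzebda, Alshahrani, Litimein and Mechab [3] study a local linear estimator of the conditional expectile [4] with a functional regressor. For fields without trend, their Theorem 1 gives the almost-complete rate $\lambda^\kappa+\{\ln n/(n\varphi_x(\lambda))\}^{1/2}$, where $\lambda$ is the bandwidth, $\kappa$ a Hölder exponent and $\varphi_x$ the small ball probability. They motivate local linear fitting by its adaptation to the design [5]. In their application, they first subtract estimated trends from the curves and from the responses, and they report that the detrended expectile outperforms the detrended quantile. Their theorem does not cover this step.

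Earlier work gives sufficient conditions for such a step to be harmless. Refs. [6,7] do so for spatial quantile regression after kernel detrending. The closest general result is the expansion of Mammen, Rothe and Schienle [8] for mean regression on generated covariates. It assumes a twice differentiable design density and a first-stage error smaller than the bandwidth. Lower bounds are known for related problems, such as prediction from estimated factors [9] and variance estimation under a rough mean [10]. We know of no published minimax rate for regression on a detrended covariate.

In this paper, we find that rate up to logarithms, for expectiles and quantiles of smoothness at most two, for every smoothness of the trend, and for a projection semi-metric of rank $d\ge2$. The result says when the rate of [3] can be extended to data with a trend, and what replaces it otherwise. It also shows that a rough design, which costs nothing without a trend, can cost a power of $n$, and that detrending can cost quantiles a power of $n$ more than expectiles. The case $p=1/2$ is ordinary mean regression.

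Several of our tools have precedents.

- The first term of the rate is Stone's [11].
- The lower bound for the second term uses oscillating alternatives, as in errors-in-variables regression [12]. Random shifts hide their phase, as in multi-reference alignment [13]. We pass from small regions to the whole lattice by a variant of information percolation [14,15].
- The lower bound for the third term treats a lattice-scale trend as noise, as in [10]. It exploits the dependence of measurement error bias on the design density [16].
- Our estimator combines instruments for differenced equations [17], product-form biases [18] and Prouhet–Thue–Morse signs [19]. The reduction to independent sites is in the spirit of [20].

Section 2 introduces the model and the estimators, and Section 3 lists the hypotheses. Section 4 states the main theorem, and Section 5 applies it to the procedures compared in [3]. Section 6 records what remains open. The lemmas are proved in Appendix A.

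## 2. Methodology

### 2.1. The Spatio-Functional Structure with a Trend

Let $I=\prod_{k=1}^N\{1,\dots,n_k\}$ and $n=n_1\cdots n_N$, with the ratios $n_j/n_k$ bounded by a fixed constant. For $i\in I$, put $t_i=(i_1/n_1,\dots,i_N/n_N)$. Each site carries a curve and a real response. We compare curves by the Euclidean distance between their scores on $d$ fixed orthonormal functions. This is the PCA-type semi-metric used in [3], with a known basis. The observed scores and responses satisfy

$$\widetilde Z_i=m(t_i)+Z_i,\qquad Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R, \tag{1}$$

where $m$ is unknown and $(Z_i)$ is strictly stationary and centered.

Fix $p\in(0,1)$ and $x\in\mathbb R^d$. The conditional expectile $e(u)$ and quantile $q(u)$ are the roots in $z$ of $\mathbb E[\psi(Y-z)\mid X=u]=0$, with

$$\psi(y)=|p-\mathbb 1_{\{y<0\}}|\,y\qquad\text{and}\qquad \psi(y)=p-\mathbb 1_{\{y<0\}},$$

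respectively. We write $T$ for either function. The goal is to estimate $T(x)$.

Two scales will be used throughout:

$$r=n^{-s/(2s+N)},\qquad \tau=n^{-s/N}\le r .$$

The first is the accuracy with which an $s$-Hölder trend can be estimated. The second is the size of the oscillations that such a trend can have from one site to the next. We put $J=\lceil s\rceil$.

### 2.2. The Detrended and the Differenced Estimators

Divide $I$ into $I_0,I_1,I_2$ according to the residue of $i_1$ modulo 3. Partition $(0,1]^N$ into cubes $Q$ of side $b=1/\lceil n^{1/(2s+N)}\rceil$. Each cube contains $nb^N(1+o(1))\asymp r^{-2}$ sites, and $b^s\asymp r$. On each cube, let $\widehat m$ be the least squares polynomial of degree $J-1$ fitted to the observations in $I_0$.

Let $K\ge0$ be a $C^\infty$ kernel that equals 1 on $\{|v|\le1\}$ and vanishes on $\{|v|\ge2\}$. For a bandwidth $\lambda$, put

$$(\widehat X_i,\widehat Y_i)=\widetilde Z_i-\widehat m(t_i),\qquad K_i=K\Big(\frac{\widehat X_i-x}{\lambda}\Big),\qquad U_i=\Big(1,\frac{\widehat X_i-x}{\lambda}\Big).$$

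The *detrended estimator* $\widehat T$ is the first coordinate of a minimizer of

$$\theta\mapsto\sum_{i\in I_1}K_i\,\mathcal L(\widehat Y_i-\theta^\top U_i),\qquad \mathcal L(y)=\int_0^y\psi . \tag{2}$$

For the expectile, we add one step. Let $\varepsilon(j)=(-1)^{\text{sum of the binary digits of }j}$. The polynomial $\sum_{j<2^J}\varepsilon(j)z^j=\prod_{l<J}(1-z^{2^l})$ has a zero of order $J$ at 1. Hence

$$\sum_{j=0}^{2^J-1}\varepsilon(j)P(j)=0\quad\text{for every polynomial }P\text{ of degree less than }J. \tag{3}$$

Within each cube, along each line parallel to the first axis, group the sites of $I_2$ into strings $G$ of $2^J$ consecutive sites. Discard the incomplete strings, and let $I^*$ be the set of remaining sites. If $i$ has position $j$ in its string $G$, put $\varepsilon_i=\varepsilon(j)$ and

$$Z_i^*=(X_i^*,Y_i^*)=\varepsilon_i\sum_{i'\in G}\varepsilon_{i'}\widetilde Z_{i'},\qquad U_i^*=\Big(1,\frac{X_i^*-x}{\lambda}\Big),\qquad \omega_i=\big|p-\mathbb 1_{\{\widehat Y_i<\widehat e\}}\big|,$$

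where $\widehat e$ is given by (2). The *differenced estimator* $\widehat e^{\,*}$ is the first coordinate of the solution of

$$\sum_{i\in I^*}K_i\,\omega_i\,U_i\,(Y_i^*-\theta^\top U_i^*)=0. \tag{4}$$

It is set to 0 if this linear system is singular. Thus the detrended data supply the weights and the instruments, and the differenced data supply the regressors and the responses.

## 3. Hypotheses and Notation

Let $\mathcal H(s,L)$ be the set of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. Fix $s>0$, $0<\beta\le2$, $0\le\gamma\le\min(\beta,1)$ and $L\ge1$. Let $\mathcal P$ be the class of models (1) with the following properties.

**(H1)** Every coordinate of $m$ belongs to $\mathcal H(s,L)$ on $[0,1]^N$.

**(H2)** $\mathbb E|Z_i|^{\max(2,J)}\le L$. For finite sets of sites $A$ and $B$, the strong mixing coefficient between $(Z_i)_{i\in A}$ and $(Z_i)_{i\in B}$ is at most $L\min(|A|,|B|)\,e^{-\mathrm{dist}(A,B)/L}$.

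**(H3)** $X$ has a density $f\le L$, and $\mathbb P(|X-x|\le\lambda)\ge\lambda^d/L$ for $0<\lambda\le1$.

**(H4)** For every $u$, the law of $Y$ given $X=u$ has second moment at most $L$ and a density bounded by $L$. This density is at least $1/L$ within distance $1/L$ of $q(u)$. The functions $e$ and $q$ belong to $\mathcal H(\beta,L)$ on $\mathbb R^d$.

**(H5)** The functions $f$ and $u\mapsto\mathbb P(Y<e(u)\mid X=u)$ are $\gamma$-Hölder with constant $L$.

For $\gamma=0$, (H5) is void. The design density may then be discontinuous, and $x$ may be a boundary point.

Allowing randomized estimators $\widetilde T$, define the minimax error

$$\mathcal R_n(T)=\inf\Big\{t>0:\ \inf_{\widetilde T}\ \sup_{\mathcal P}\ \mathbb P\big(|\widetilde T-T(x)|>t\big)\le\tfrac14\Big\}.$$

The positive constants $c,C$ depend only on the fixed parameters. Every $O_{\mathbb P}$ statement is uniform over the class, and $n$ is always assumed large. We write $g$ for the standard normal density in any dimension.

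## 4. Main Results

Put $A=3\cdot2^N+2$ and

$$a_e=\beta\min\Big\{\frac1{2\beta+d},\frac s{2s+N},\frac{2s}{(\beta+1-\gamma)N}\Big\},\qquad a_q=\min\Big\{\frac\beta{2\beta+d},\frac{\min(\beta,1)\,s}{2s+N}\Big\}.$$

**Theorem 1.** *Let $d\ge2$, and let $L$ be large enough in terms of the other fixed parameters. Then, for $T\in\{e,q\}$,*

$$c\,(\ln n)^{-2A}\,n^{-a_T}\ \le\ \mathcal R_n(T)\ \le\ C\,(\ln n)^{N}\,n^{-a_T}.$$

*The same holds for $d=1$ if $T=e$ and $\beta\ge1/2$, or if $T=q$ and $1/2\le\beta\le1$. On the subclass with independent sites, the lower bound still holds, and the upper bound holds without the logarithm.*

The theorem follows from five lemmas. The first two concern the *independent model*

$$\widetilde Z_i=m(t_i)+V_i+Z_i,$$

in which (H1)–(H5) hold, the $Z_i$ are independent, and the $V_i\in[-\tau,\tau]^{d+1}$ are deterministic. In both, $C_0$ is a sufficiently large constant.

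**Lemma 1.** *In the independent model, if $C_0r\le\lambda\to0$ and $n\lambda^d\to\infty$, then*

$$\widehat T-T(x)=O_{\mathbb P}\big(\lambda^\beta+(n\lambda^d)^{-1/2}+r\big).$$

**Lemma 2.** *In the independent model, if $\beta>1$ and $\max(C_0r,\,n^{-1/(2\beta+d)})\le\lambda\to0$, then*

$$\widehat e^{\,*}-e(x)=O_{\mathbb P}\big(\lambda^\beta+\tau^2\lambda^{\gamma-1}\big).$$

**Lemma 3.** *Assume (H2) and let $\ell=\lceil\ln^2n\rceil$. Let the $V_i$ be independent, uniform on $[-\tau,\tau]^{d+1}$, and independent of the field. Then the total variation distance between the law of $(Z_i+V_i)_{i\in I\cap\ell\mathbb Z^N}$ and the product of its marginals tends to 0, uniformly over $\mathcal P$.*

The next lemma shows that a smooth trend can hide the sign of an oscillation whose wavelength is slightly below $r$. Put

$$\Lambda=\ln n,\qquad h=r\Lambda^{-A},\qquad \sigma=h\Lambda^2.$$

**Lemma 4.** *Write $z=(u,v)\in\mathbb R^{d+1}$, where $u$ is any one of the coordinates. Let*

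$$w(z)=B(v)\,e^{-(u-u_0)^2/(2\sigma^2)}\cos(u/h+\theta_0),$$

*where $u_0,\theta_0\in\mathbb R$ and $B$ may depend on $n$. Assume that $|B|\le1/2$, $\int B^2g\le Ch$ and $\int wg=0$. There is a prior on trends acting on the coordinate $u$, supported in $\mathcal H(s,o(1))$, with the following property. If $p^\pm$ is the density of the observations when the trend is drawn from the prior and the $Z_i$ are independent with density $g(1\pm w)$, then $\|p^+-p^-\|_1\to0$.*

**Lemma 5.** *For $L$ large enough, the following bounds hold on the subclass with independent sites.*

*(a) $\mathcal R_n(T)\ge c\,n^{-\beta/(2\beta+d)}$.*

*(b) If $2\beta+d\ge2$, then $\mathcal R_n(T)\ge c\,h^\beta$.*

*(c) If $d\ge\beta$, then $\mathcal R_n(q)\ge c\,h$.*

*(d) If $\gamma<\beta-1$, then $\mathcal R_n(T)\ge c\,\tau^{2\beta/(\beta+1-\gamma)}$.*

**Proof of Theorem 1.** If $\gamma\ge\beta-1$, then $\tau^{2/(\beta+1-\gamma)}\le\tau\le r$, so the third term in $a_e$ is inactive. The lower bounds therefore follow from Lemma 5.

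Consider the independent model. If $T=q$ or $\beta\le1$, apply Lemma 1 with $\lambda=C_0\max(n^{-1/(2\beta+d)},r)$. If $T=e$ and $\beta>1$, apply Lemma 2 with $\lambda=C_0n^{-a_e/\beta}$, for which $\tau^2\lambda^{\gamma-1}\le\lambda^\beta$. In each case the error is $O_{\mathbb P}(n^{-a_T})$.

For a mixing field, keep the sites in $\ell\mathbb Z^N$ and add the variables $V_i$ to the observations. These sites form a grid of size $n'\asymp n/\ell^N$. Rescaling this grid to $[0,1]^N$ preserves (H1), and $\tau\le n'^{-s/N}$. By Lemma 3, replacing the $Z_i$ by independent copies changes all probabilities by $o(1)$. After this replacement, conditioning on the $V_i$ gives the independent model with $n'$ sites. Finally, $n'^{-a_T}\le C(\ln n)^Nn^{-a_T}$, because $a_T<1/2$. □

**Remark 1.** Suppose that the exponential in (H2) is replaced by $\mathrm{dist}(A,B)^{-\varsigma}$. The same proof, with $\ell=\lceil n^\epsilon\rceil$ and $0<\epsilon<1/N$, gives the upper bound $Cn^{-(1-N\epsilon)a_T}$ whenever $\epsilon\varsigma>1+(d+1)(1+s/N)$. The lower bounds are unchanged.

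## 5. Application to the Comparison of Expectiles and Quantiles

Comparing the exponents in Theorem 1 gives the following.

**Corollary 1.** *Let $d\ge2$ and let $L$ be as in Theorem 1.*

*(i) The trend-free rate $n^{-\beta/(2\beta+d)}$ is attainable for the expectile, up to logarithms, if and only if*

$$s\ge N\max\Big\{\frac1{2\beta+d-2},\ \frac{\beta+1-\gamma}{4\beta+2d}\Big\}.$$

*(ii) For $\beta>1$, it is attainable for the quantile, up to logarithms, if and only if $s\ge\beta N/d$.*

*(iii) We have $a_e>a_q$ if $\beta>1$ and $s<\beta N/d$. Otherwise $a_e=a_q$.*

When $\varphi_x(\lambda)\asymp\lambda^d$ and $\kappa=\beta\le1$, the optimized rate of [3] is $(\ln n/n)^{\beta/(2\beta+d)}$. By (i), no estimator attains it uniformly over $\mathcal P$ when $s<N/(2\beta+d-2)$, even in probability. The examples that prevent it have independent sites, Gaussian scores and Gaussian tails.

For a planar field with $\beta=2$ and $d=4$, the exponents are as follows.

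| Target and class | Minimax exponent | Smallest $s$ giving the exponent $1/4$ |
|---|---|---|
| Expectile, $\gamma=1$ | $\min\{1/4,\ s/(s+1)\}$ | $1/3$ |
| Expectile, $\gamma=0$ | $\min\{1/4,\ 2s/3\}$ | $3/8$ |
| Quantile, any $\gamma\in[0,1]$ | $\min\{1/4,\ s/(2s+2)\}$ | $1$ |

The gap between the first two rows is caused by the design density alone, since the second function in (H5) is Lipschitz in the example for Lemma 5(d). The last row gives a worst-case counterpart of the empirical ranking in [3]. It concerns classes in which the conditional densities are bounded but have no common modulus of continuity.

## 6. Concluding Remarks

An unknown trend limits expectile regression in two ways. Features of the regression function on a scale slightly below $r$ cannot be located. In addition, oscillations of the trend at the lattice scale cannot be told from measurement error, and a rough design amplifies the resulting bias. Quantiles are also sensitive to fine oscillations of the response density.

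We have not determined the exact powers of the logarithm, the cases with $d=1$ omitted from Theorem 1, or the exact exponent for a fixed polynomial mixing rate. Our upper bounds hold in probability, and they use known smoothness parameters and a fixed basis. Almost-complete and adaptive versions, estimated principal components, and smoothness $\beta>2$ remain to be studied.

## Appendix A

We write $\operatorname{avg}$ for an average over the relevant sites or cubes, and $\bar v=(1,v)$.

**Proof of Lemma 1.**

*Step 1: the trend error.* Let $P_Q$ be the Taylor polynomial of $m$ of degree $J-1$ at the center of $Q$. Then $|\partial^j(m-P_Q)|\le Cb^{s-|j|}$ on $Q$ for $|j|<J$. The polynomial $\widehat m-P_Q$ is the least squares fit to the values $(m-P_Q)(t_i)+V_i+Z_i$.

Expand this fit in monomials of the coordinates rescaled to the unit cube. The normalized Gram matrix converges, uniformly in $Q$, to a positive definite matrix. Each coefficient is therefore $O(r)$ plus a sum of $O(r^{-2})$ independent centered terms with weights $O(r^2)$. By the Marcinkiewicz–Zygmund inequality, this sum has norm $O(r)$ in $L^{\max(2,J)}$.

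Put $\Delta_i=(\Delta_i^X,\Delta_i^Y)=m(t_i)+V_i-\widehat m(t_i)$, so that $(\widehat X_i,\widehat Y_i)=Z_i+\Delta_i$. We obtain independent variables $\zeta_Q\ge1$, determined by the sites in $I_0$, with $\mathbb E\zeta_Q^{\max(2,J)}\le C$ and

$$|\partial^j(m-\widehat m)|\le\zeta_Q\,r\,b^{-|j|}\ \text{ on }Q\quad(|j|<J),\qquad |\Delta_i|\le\zeta_Q\,r\quad(t_i\in Q). \tag{A1}$$

By Chebyshev's inequality, the event $\Omega=\{\operatorname{avg}_Q\zeta_Q\le C'\}$ has probability tending to 1 for a suitable constant $C'$. Call a site *good* if $|\Delta_i|\le\lambda/2$. If $C_0\ge4C'$, then on $\Omega$ at least half of the cubes contain only good sites. Hence at least a third of the sites of $I_1$, and of $I^*$, are good.

At a good site, the function $v\mapsto f(x+\lambda v-\Delta_i^X)$ is bounded by $L$ and has integral at least $2^{-d}/L$ over the unit ball. The set $\{|v|\le1:|\theta^\top\bar v|\le\epsilon|\theta|\}$ has volume at most $C\epsilon$ for $\theta\neq0$. Consequently,

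$$\int K(v)\,\bar v\bar v^\top f(x+\lambda v-\Delta_i^X)\,dv\succeq c\,\mathrm{Id}, \tag{A2}$$

with $c$ independent of $C_0$.

*Step 2: the score.* Let $P_x$ be the Taylor polynomial of $T$ at $x$, of degree $\lceil\beta\rceil-1\le1$. Define

$$S(\theta)=\lambda^{-d}\operatorname{avg}_{i\in I_1}K_iU_i\,\psi\big(\widehat Y_i-P_x(\widehat X_i)-\theta^\top U_i\big),$$

and let $\bar S(\theta)$ be its conditional mean given the sites in $I_0$. For $|\theta|\le1$, the conditional variance of $S(\theta)$ is at most $C(n\lambda^d)^{-1}\operatorname{avg}(1+|\Delta_i|^2)$.

The function $\Gamma(y\mid u)=\mathbb E[\psi(Y-T(u)-y)\mid X=u]$ is nonincreasing and $L$-Lipschitz, and it vanishes at 0. Its slope is at most $-c$ on $[-1/L,1/L]$. With $u=x+\lambda v-\Delta_i^X$, we have

$$\bar S(\theta)=\operatorname{avg}\int K(v)\,\bar v\,f(u)\,\Gamma\big(y_i(v)+\theta^\top\bar v\mid u\big)\,dv,\qquad y_i(v)=P_x(x+\lambda v)-T(u)-\Delta_i^Y .$$

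Since $|y_i(v)|\le C(\lambda^\beta+|\Delta_i|^\beta+|\Delta_i|)$, it follows that $\bar S(0)=O_{\mathbb P}(\lambda^\beta+r)$.

Moreover, $\bar S(\theta)-\bar S(0)=-H_\theta\theta$ for a symmetric matrix $H_\theta$, to which every site makes a positive semidefinite contribution. On $\Omega$, for $|\theta|\le c$, the good sites and (A2) give $c_1\mathrm{Id}\preceq H_\theta\preceq C_1\mathrm{Id}$.

*Step 3: convexity.* Fix a finite net of the unit sphere with mesh $c_1/(8C_1)$, and let $t=M\{\lambda^\beta+(n\lambda^d)^{-1/2}+r\}$. By Step 2, with probability as close to 1 as desired when $M$ is large, all points $z$ of the net satisfy

$$\langle S(tz),z\rangle\le-c_1t/2,\qquad |S(tz)|\le2C_1t.$$

Let $\widehat\theta$ be the minimizer of (2) minus the coefficient vector of $P_x$. If $\widehat\theta\ne0$, take $z$ nearest to $\widehat\theta/|\widehat\theta|$. Since $-S$ is a subgradient of the normalized convex criterion, $\langle S(tz),\widehat\theta-tz\rangle\ge0$. Therefore

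$$-2C_1t^2\le\langle S(tz),\widehat\theta\rangle\le-c_1t|\widehat\theta|/4,$$

and $|\widehat\theta|\le8C_1t/c_1$. □

**Proof of Lemma 2.** We have $(n\lambda^d)^{-1/2}\le\lambda^\beta$, so Lemma 1 gives $\widehat e-e(x)=O_{\mathbb P}(\lambda)$. Let $\mathbb E'$ denote conditional expectation given the sites in $I_0\cup I_1$. The solution of (4) minus $(e(x),\lambda\nabla e(x))$ equals $H^{-1}W$, where

$$H=\lambda^{-d}\operatorname{avg}_{I^*}K_i\omega_iU_iU_i^{*\top},\qquad W=\lambda^{-d}\operatorname{avg}_{I^*}K_i\omega_iU_i\{Y_i^*-P_x(X_i^*)\}.$$

For $i\in G$,

$$Z_i^*=Z_i+\varepsilon_i\sum_{i'\in G\setminus\{i\}}\varepsilon_{i'}Z_{i'}+\varepsilon_i\mu_G,\qquad \mu_G=\sum_{i'\in G}\varepsilon_{i'}\{m(t_{i'})+V_{i'}\}. \tag{A3}$$

By (3) and (H1), $|\mu_G|\le C\tau$. Under $\mathbb E'$, the middle term of (A3) is centered and independent of $K_i\omega_iU_i$.

*Fluctuations.* The strings are conditionally independent and of bounded size, and $\mathbb E'[K_i^2(1+|Z_i^*|^2)]\le C\lambda^d(1+|\Delta_i|^2)$. Hence

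$$W-\mathbb E'W=O_{\mathbb P}(\lambda^\beta),\qquad H-\mathbb E'H=O_{\mathbb P}(\lambda^{\beta-1})=o_{\mathbb P}(1).$$

*Invertibility.* By (A3), $\mathbb E'H$ differs from $\lambda^{-d}\operatorname{avg}\mathbb E'[K_i\omega_iU_iU_i^\top]$ by at most $C\operatorname{avg}(|\Delta_i|+\tau)/\lambda$. On $\Omega$, this difference is at most $C/C_0$. The latter matrix is at least $c\,\mathrm{Id}$ on $\Omega$, by (A2) and $\omega_i\ge\min(p,1-p)$. For $C_0$ large, $\|H^{-1}\|\le C$ with probability tending to 1.

*Bias.* Put $\omega_i^0=|p-\mathbb 1_{\{Y_i<e(X_i)\}}|$ and $\kappa_i=|\widehat e-e(x)|+\lambda+|\Delta_i|$. If $K_i\ne0$, then $|X_i-x|\le2\kappa_i$, and $\omega_i\ne\omega_i^0$ forces $|Y_i-e(X_i)|\le C\kappa_i$. Also, $\mathbb E[\omega_i^0\{Y_i-e(X_i)\}\mid X_i]=0$. The bound on the conditional density thus gives, on $\{K_i\ne0\}$,

$$\mathbb E'\big[|\omega_i-\omega_i^0|\,\big|\,X_i\big]\le C\kappa_i,\qquad \big|\mathbb E'[\omega_i\{Y_i-P_x(X_i)\}\mid X_i]\big|\le C(\kappa_i^2+\kappa_i^\beta).$$

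Since $\tau\le\lambda$ and $\beta\le2$, we have $\operatorname{avg}(\kappa_i^2+\kappa_i^\beta+\tau\kappa_i)=O_{\mathbb P}(\lambda^\beta)$. It follows that

$$|\mathbb E'W|\le O_{\mathbb P}(\lambda^\beta)+C\tau\operatorname{avg}_G\Big|\sum_{i\in G}\varepsilon_i\Phi(\Delta_i^X)\Big|, \tag{A4}$$

where

$$\Phi(z)=\int K(v)\,\bar v\,f_0(x+\lambda v-z)\,dv,\qquad f_0(u)=f(u)\,\mathbb E[\omega_i^0\mid X_i=u].$$

The function $f_0$ is bounded and $\gamma$-Hölder. After a change of variable, the derivatives of $\Phi$ fall on $K(v)\bar v$, whose derivatives integrate to zero. Hence $|\nabla^l\Phi|\le C\lambda^{\gamma-l}$ for $1\le l\le J$.

Fix a string $G$ in a cube $Q$, and put $\eta=3/(n_1b)$. Then $\eta\to0$ and $r\eta^J\le r\eta^s\le C\tau$. Along the string, regard the $X$-part of $m-\widehat m$ as a function of the position $j$, and let $P$ be its Taylor polynomial of degree $J-1$ at 0. Since $\widehat m$ is a polynomial of that degree on $Q$, we have $\Delta_i^X=P(j)+O(\tau)$. By (A1), $|P^{(l)}|\le C\zeta_Qr\eta^l$ on $[0,2^J]$ for $l\ge1$. The chain rule and $r\le\lambda$ give

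$$|(\Phi\circ P)^{(J)}|\le C\eta^J\sum_{l=1}^J\lambda^{\gamma-l}(\zeta_Qr)^l\le C\zeta_Q^J\,\tau\lambda^{\gamma-1}.$$

By (3), the signs annihilate the Taylor polynomial of degree $J-1$ of $\Phi\circ P$. Replacing $P(j)$ by $\Delta_i^X$ costs $C\tau\lambda^{\gamma-1}$. Thus

$$\Big|\sum_{i\in G}\varepsilon_i\Phi(\Delta_i^X)\Big|\le C\zeta_Q^J\,\tau\lambda^{\gamma-1}.$$

Insert this in (A4) and use $\mathbb E\zeta_Q^J\le C$. □

**Proof of Lemma 3.** Enumerate the retained sites and put $W_l=Z_l+V_l$. The $L^1$ distance between the joint density and the product of the marginals is at most

$$\sum_l\mathbb E\int\big|p_l(z\mid W_1,\dots,W_{l-1})-p_l(z)\big|\,dz,$$

where $p_l$ denotes the conditional or the marginal density of $W_l$. These densities are $(2\tau)^{-d-1}$ times the conditional and the unconditional probability of $E_z=\{|Z_l-z|_\infty\le\tau\}$. By Jensen's inequality and (H2),

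$$\mathbb E\big|\mathbb P(E_z\mid W_1,\dots,W_{l-1})-\mathbb P(E_z)\big|\le\mathbb E\big|\mathbb P(E_z\mid Z_1,\dots,Z_{l-1})-\mathbb P(E_z)\big|\le2Le^{-\ell/L}.$$

The region $|z|_\infty>n$ contributes at most $2\mathbb P(|W_l|_\infty>n)\le Cn^{-2}$ to each term. The sum is therefore at most $Cn(n/\tau)^{d+1}e^{-\ell/L}+C/n$, which tends to 0. □

**Proof of Lemma 4.** Let $\chi\ge0$ be a smooth function that vanishes outside $(-1,1)^N$ and satisfies $\sum_{j\in\mathbb Z^N}\chi(t-j)=1$. Put $R=\sigma\Lambda$ and

$$m_\xi(t)=\sum_j\xi_j\,\chi(t/b-j),$$

where the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables conditioned on $|\xi_j|\le R$. The Hölder norm of $m_\xi$ is at most $CRb^{-s}=o(1)$.

Let $f^\pm=g(1\pm w)$. Given $\xi$, the $k\le Cr^{-2}$ observations in a cube $Q$ have density

$$p_Q^\pm(z\mid\xi)=\prod_{t_i\in Q}f^\pm\big(u_i-m_\xi(t_i),v_i\big).$$

This density depends only on the $\nu=2^N$ coefficients at the vertices of $Q$. Note also that $\iota:=\int w^2g\le C\sigma h$.

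*Step 1: one cube carries little information.* Let $\underline p_Q(z)$ be the infimum of $p_Q^\pm(z\mid\xi)$ over both signs and all $\xi\in[-R,R]^\nu$. Put $\epsilon_Q=1-\int\underline p_Q$. We claim that $\epsilon:=\max_Q\epsilon_Q\to0$.

Let $F(z,\xi)=p_Q^\pm(z\mid\xi)-\prod_ig(z_i)$. It suffices to show that $\int\sup_\xi|F|\,dz\to0$. On an interval, the supremum of $|F|$ is at most its mean value plus $\int|F'|$. Applying this in each coefficient gives

$$\int\sup_\xi|F|\,dz\le\sum_{S\subset\{1,\dots,\nu\}}(2R)^{|S|}\sup_\xi\|\partial_SF(\cdot,\xi)\|_1, \tag{A5}$$

where $\partial_S$ differentiates once in each coefficient of $S$. By comparison with the shifted Gaussian product density, the term $S=\emptyset$ is at most $\{(1+\iota)^k-1\}^{1/2}+R\sqrt k=o(1)$.

For $1\le j\le\nu$, the bound $f^\pm\ge g/2$ gives

$$\mathcal I_j:=\int\frac{(\partial_u^jf^\pm)^2}{f^\pm}\le C(1+h^{-2j}\sigma h).$$

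Hence

$$R^{2j}k\,\mathcal I_j\le C\big(kR^2+\Lambda^{6\nu+2}kh^2\big)\le C\Lambda^{-2}.$$

Let $S\ne\emptyset$. By Leibniz's rule, $\partial_Sp_Q^\pm/p_Q^\pm$ is a sum over partitions $\{S_1,\dots,S_l\}$ of $S$ and over $l$-tuples of distinct sites. Each term is a coefficient of modulus at most 1 times the product of the ratios $\partial_u^{|S_a|}f^\pm/f^\pm$ at these sites. Under $p_Q^\pm$, ratios at distinct sites are independent and centered, so terms with different sets of sites are orthogonal. The contribution of a partition thus has $L^2(p_Q^\pm)$ norm at most $C\prod_a(k\,\mathcal I_{|S_a|})^{1/2}$. Every term of (A5) with $S\ne\emptyset$ is therefore $O(\Lambda^{-1})$. This proves the claim.

*Step 2: a few cubes do not reveal the sign.* For a set $\mathcal T$ of cubes, let $p_{\mathcal T}^\pm$ be the marginal density of their observations. We claim that

$$\max_{|\mathcal T|\le\Lambda}\|p_{\mathcal T}^+-p_{\mathcal T}^-\|_1=O(n^{-M})\quad\text{for every fixed }M. \tag{A6}$$

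Such a set has $k'\le C\Lambda r^{-2}$ sites and $\nu'\le\nu\Lambda$ vertices. In particular, $k'\iota\le1$ and $k'\sigma^2\le1$. Removing the conditioning on the $\nu'$ coefficients changes each density by at most $C\nu'e^{-\Lambda^2/2}$ in $L^1$, so we may take them to be Gaussian.

Write $z_i^\xi=(u_i-m_\xi(t_i),v_i)$. Given $\xi$, the difference of the two densities is

$$2\prod_ig(z_i^\xi)\sum_{|E|\text{ odd}}\ \prod_{i\in E}w(z_i^\xi),$$

where $E$ runs over sets of sites in $\mathcal T$. The products over $E$ are orthogonal under $\prod_ig(z_i^\xi)$. The terms with $|E|>\Lambda$ therefore have a sum of $L^1$ norm at most $2(\sum_{l>\Lambda}1/l!)^{1/2}$, which is $O(n^{-M})$.

Now fix $E$ with $|E|\le\Lambda$ odd. Write $\xi_j=\bar\xi+\xi_j^\perp$, where $\bar\xi$ is the mean of the $\nu'$ coefficients. It has law $\mathcal N(0,\sigma^2/\nu')$ and is independent of $\xi^\perp$. The partition of unity gives $m_\xi(t_i)=\bar\xi+m_{\xi^\perp}(t_i)$ at every site in $\mathcal T$.

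Fix $z$ and $\xi^\perp$. Multiply the density of $\bar\xi$, the factors $g(z_i^\xi)$ and the $|E|$ Gaussian envelopes. As a function of $\bar\xi$, the result is proportional to a normal density with inverse variance

$$\Pi=\nu'/\sigma^2+k'+|E|/\sigma^2\le C\Lambda/\sigma^2 .$$

The product of the $|E|$ cosines is an average of complex exponentials in $\bar\xi$ of modulus 1. Their frequencies are odd multiples of $1/h$, so none is zero. Integration in $\bar\xi$ thus gains the factor $e^{-1/(2h^2\Pi)}\le e^{-c\Lambda^3}$ over the same integral without the cosines. The latter has $L^1$ norm at most 1 after integration in $\xi^\perp$. There are at most $e^{C\Lambda^2}$ such sets $E$, which proves (A6).

*Step 3: percolation.* Call two cubes adjacent if they share a vertex. Write $p_Q^\pm=\underline p_Q+\pi_Q^\pm$. Then $\pi_Q^\pm\ge0$, and it has mass $\epsilon_Q$ for every $\xi$ and either sign. For a connected set $\mathcal C$ of cubes, put $\pi_{\mathcal C}^\pm=\mathbb E_\xi\prod_{Q\in\mathcal C}\pi_Q^\pm$. Distinct components of a set of cubes depend on disjoint coefficients, so

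$$p^\pm=\sum_{\mathcal S}\ \prod_{Q\notin\mathcal S}\underline p_Q\prod_{\mathcal C\text{ component of }\mathcal S}\pi_{\mathcal C}^\pm,$$

where $\mathcal S$ runs over all sets of cubes. Change the sign one component at a time. For a fixed $\mathcal C$, the other factors have mass $\prod_{Q\notin\mathcal S}(1-\epsilon_Q)\prod_{Q\in\mathcal S\setminus\mathcal C}\epsilon_Q$, and these masses sum to at most 1 over $\mathcal S$. Hence

$$\|p^+-p^-\|_1\le\sum_{\mathcal C\text{ connected}}\|\pi_{\mathcal C}^+-\pi_{\mathcal C}^-\|_1 .$$

Each summand is at most $2\epsilon^{|\mathcal C|}$. Expanding $\prod_{Q\in\mathcal C}(p_Q^\pm-\underline p_Q)$ shows that it is also at most $2^{|\mathcal C|}\max_{\mathcal T\subset\mathcal C}\|p_{\mathcal T}^+-p_{\mathcal T}^-\|_1$.

The adjacency graph has bounded degree, so it has at most $nC^l$ connected sets of size $l$. Those with $l>\Lambda$ contribute at most $2n\sum_{l>\Lambda}(C\epsilon)^l=o(1)$, by Step 1. Those with $l\le\Lambda$ contribute at most $n^C$ times the left side of (A6), which is also $o(1)$. □

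The following lemma verifies the hypotheses for all our examples.

**Lemma A1.** *There is $a_0\in(0,1/4]$, depending only on $p$, with the following property. Let $\delta,\rho\to0$, and let $g_0$ be either $g$ or $\frac12\{g(\cdot-\tau)+g(\cdot+\tau)\}$. Let $\phi$ be a $C^1$ function with integral zero, and put $\Psi(y)=\int_{-\infty}^y\phi$. Let $\vartheta:\mathbb R^d\to[-1,1]$ be $C^2$. Suppose that*

$$|\phi|\le\min(g_0,a_0),\qquad \|\Psi\|_\infty+\|\Psi\|_1\le C\delta,\qquad \|\phi'\|_\infty\le C/\delta,$$

$$\delta|\nabla\vartheta|\le C\rho^{\beta-1},\qquad \delta\big(|\nabla^2\vartheta|+|\nabla\vartheta|^2\big)\le C\rho^{\beta-2},$$

*and that $\delta\le C\rho^\beta$ if $\beta\le1$. Then the conditional densities $g_0+\vartheta(u)\phi$ satisfy (H4) and the second part of (H5), with a constant independent of $n$.*

*Moreover, let $T_0$ be the expectile or quantile of $g_0$, and put $D(z)=\int\psi(y-z)\phi(y)\,dy$. Then $T(x)-T_0$ has the sign of $\vartheta(x)D(T_0)$ and modulus at least $|\vartheta(x)D(T_0)|$.*

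**Proof.** For the quantile, $D=-\Psi$. For the expectile, $D(z)=-\int\psi'(y-z)\Psi(y)\,dy$ and $D'=(2p-1)\Psi$. In both cases, $|D|\le C\delta$, $|D'|\le a_0$ and $|D''|\le C/\delta$.

Let $\Gamma_0(z)=\int\psi(y-z)g_0(y)\,dy$. This function is decreasing, has bounded first and second derivatives, and has slope at most $-c_p<0$ near $T_0$. For $|t|\le1$, the expectile or quantile $z(t)$ of $g_0+t\phi$ is the root of $\Gamma_0+tD$, so it lies within $C\delta$ of $T_0$. If $a_0\le c_p/2$, implicit differentiation gives

$$z'=-\frac{D}{\Gamma_0'+tD'}=O(\delta),\qquad z''=-\frac{2D'z'+(\Gamma_0''+tD'')z'^2}{\Gamma_0'+tD'}=O(\delta).$$

Thus $T=z\circ\vartheta$ has oscillation $O(\delta)$, gradient $O(\rho^{\beta-1})$ and Hessian $O(\rho^{\beta-2})$. Treating distances below and above $\rho$ separately gives $T\in\mathcal H(\beta,C)$.

The probability below $z(t)$ is $\int_{-\infty}^{z(t)}g_0+t\Psi(z(t))$, which is $C\delta$-Lipschitz in $t$. The second function in (H5) is therefore Hölder of order $\min(\beta,1)$. The other conditions in (H4) follow from $g_0-a_0\le g_0+t\phi\le2g_0$, for $a_0$ small.

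Finally, $\Gamma_0+tD$ is nonincreasing and 1-Lipschitz, and it equals $tD(T_0)$ at $T_0$. This gives the last assertion. □

**Proof of Lemma 5.** We use Le Cam's argument. Suppose that $T(x)$ is constant under each of two priors on $\mathcal P$, that the two values differ by $2t$, and that the two laws of the data are at $L^1$ distance at most $1/2$. Then every estimator errs by at least $t$ with probability at least $3/8$ in some model, and $\mathcal R_n(T)\ge t$.

In (a)–(c), the sites are independent, with densities

$$f^\pm(u,y)=g(u)\{g(y)\pm\vartheta(u)\phi(y)\},\qquad \vartheta(x)=1,\qquad \int|\vartheta|g\to0 .$$

The scores are centered. The response has mean $\pm(\int\vartheta g)(\int y\phi)=o(\delta)$, since $|\int y\phi|\le\|\Psi\|_1$. We subtract this mean from $Y$ and add it to the trend. The data are unchanged, and $T(x)$ changes by $o(\delta)$. By Lemma A1, the models belong to $\mathcal P$ for $L$ large, and their targets differ by at least $2|D(T_0)|-o(\delta)$.

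(a) Take

$$\rho=n^{-1/(2\beta+d)},\qquad \delta=a_1\rho^\beta,\qquad \vartheta(u)=e^{-|u-x|^2/\rho^2},\qquad \phi(y)=\delta\,g(y)\tanh y,$$

with no further trend. Here $\Psi/\delta$ is a fixed negative function, so $D(T_0)\ge c\delta$ for both targets. Each law of the data is within $L^1$ distance $\{(1+C\delta^2\rho^d)^n-1\}^{1/2}$ of the standard Gaussian product. This is at most $1/4$ for a small constant $a_1$.

(b) Take $\rho=h$, $\delta=h^\beta$, $\phi(y)=\delta\,g(y)\tanh y$ and

$$\vartheta(u)=e^{-(u_1-x_1)^2/(2\sigma^2)}\cos\Big(\frac{u_1-x_1}h\Big)\prod_{j=2}^de^{-(u_j-x_j)^2/h^2}.$$

Then $w=\vartheta\phi/g$ has the form required by Lemma 4 in the coordinate $u_1$, with $\int B^2g\le Ch^{2\beta+d-1}\le Ch$. Under the prior of that lemma, the two laws of the data are at distance $o(1)$, while the targets differ by at least $ch^\beta$.

(c) Let $z_p$ be the standard normal $p$-quantile. Take $\delta=h$, $\rho=h^{1/\beta}$, $\vartheta(u)=e^{-|u-x|^2/\rho^2}$ and

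$$\phi(y)=a_0\,g(z_p)\,e^{-(1+\sigma^{-2})(y-z_p)^2/2}\sin\Big(\frac{y-z_p}h\Big).$$

This function is odd about $z_p$, so its integral is zero. The second mean value theorem, applied on either side of $z_p$, gives $|\Psi(y)|\le Che^{-(y-z_p)^2/(2\sigma^2)}$. Two integrations by parts give $-\Psi(z_p)=a_0g(z_p)h\{1+O(h/\sigma)\}$. Furthermore,

$$\frac{\phi(y)}{g(y)}=a_0\,e^{z_p^2\sigma^2/2}\,e^{-(y-z_p-z_p\sigma^2)^2/(2\sigma^2)}\sin\Big(\frac{y-z_p}h\Big).$$

Hence Lemma A1 applies, and the two quantiles differ by at least $ch$. Lemma 4 applies in the coordinate $y$, because $\int B^2g\le C\rho^d\le Ch$.

(d) Here $\beta>1$ and $\gamma<1$. Put $\rho=\tau^{2/(\beta+1-\gamma)}$, so that $\tau=o(\rho)$ and $\tau^2\rho^{\gamma-1}=\rho^\beta$. Choose a smooth, compactly supported $\chi_1$ with $\int\chi_1=\int v\chi_1(v)\,dv=0$ and $\chi_1'(0)=1$. Let

$$f_1(v)=g(v)+a_1\rho^\gamma\chi_1\big((v-x_1)/\rho\big).$$

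For a small constant $a_1$, this is a centered, $\gamma$-Hölder density between $g/2$ and $2g$.

Let $Z'\in\mathbb R^{d+1}$ have independent coordinates, the first with density $f_1$ and the others standard normal. Let $\mathbf e=(1,0,\dots,0,1)$, and let $\xi,\xi_i$ be independent symmetric signs, independent of the rest. Consider two experiments with independent sites.

1. The $Z_i$ are copies of $Z'$, and $m(t_i)=\tau\xi_i\mathbf e$. Disjoint smooth bumps of radius $cn^{-1/N}$ interpolate these values within (H1).
2. The $Z_i$ are copies of $Z'+\tau\xi\mathbf e$, and $m=0$.

The data have exactly the same law in the two experiments. Both designs satisfy (H3) and the first part of (H5). In the first experiment, $T(x)$ is the expectile or quantile $T_g$ of $g$. In the second, the conditional density of $Y$ is $g_0+\vartheta(u)\phi$, with

$$g_0=\frac{g(\cdot-\tau)+g(\cdot+\tau)}2,\qquad \phi=\frac{g(\cdot-\tau)-g(\cdot+\tau)}2,\qquad \vartheta(u)=\frac{f_1(u_1-\tau)-f_1(u_1+\tau)}{f_1(u_1-\tau)+f_1(u_1+\tau)}.$$

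Here $\Psi(y)=-\frac12\int_{y-\tau}^{y+\tau}g$. The conditions on $\phi$ in Lemma A1 therefore hold with $\delta=\tau$, and $D(T_0)\ge c\tau$.

For $|u_1-x_1|\ge1$, we have $\vartheta(u)=\tanh(\tau u_1)$. For $|u_1-x_1|\le1$, the numerator of $\vartheta$ has $j$th derivative $O(\tau\rho^{\gamma-1-j})$. The denominator is bounded below and has $j$th derivative $O(\rho^{-j})$. Hence $|\nabla^j\vartheta|\le C\tau\rho^{\gamma-1-j}$ everywhere for $j=1,2$, and Lemma A1 applies.

Since $\tau=o(\rho)$, $\gamma<1$ and $\chi_1'(0)=1$, we have $|\vartheta(x)|\ge c\tau\rho^{\gamma-1}$. In the second experiment, therefore,

$$|T(x)-T_0|\ge c\,\tau^2\rho^{\gamma-1}=c\rho^\beta .$$

The functions $\Gamma_0$ associated with $g_0$ and with $g$ differ by $O(\tau^2)$, so $|T_0-T_g|\le C\tau^2=o(\rho^\beta)$. The targets in the two experiments thus differ by at least $c\rho^\beta=c\,\tau^{2\beta/(\beta+1-\gamma)}$. □

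## References

1. Tran, L.T. Kernel density estimation on random fields. *J. Multivar. Anal.* **1990**, *34*, 37–53.
2. Hallin, M.; Lu, Z.; Tran, L.T. Local linear spatial regression. *Ann. Statist.* **2004**, *32*, 2469–2500.
3. Laksaci, A.; Bouzebda, S.; Alshahrani, F.; Litimein, O.; Mechab, B. Spatio-functional local linear asymmetric least square regression estimation: Application for spatial prediction of COVID-19 propagation. *Symmetry* **2023**, *15*, 2108.
4. Newey, W.K.; Powell, J.L. Asymmetric least squares estimation and testing. *Econometrica* **1987**, *55*, 819–847.
5. Fan, J. Design-adaptive nonparametric regression. *J. Am. Statist. Assoc.* **1992**, *87*, 998–1004.
6. Hallin, M.; Lu, Z.; Yu, K. Local linear spatial quantile regression. *Bernoulli* **2009**, *15*, 659–686.
7. Lu, Z.; Tang, Q.; Cheng, L. Estimating spatial quantile regression with functional coefficients: A robust semiparametric framework. *Bernoulli* **2014**, *20*, 164–189.
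8. Mammen, E.; Rothe, C.; Schienle, M. Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* **2012**, *40*, 1132–1170.
9. Bing, X.; He, X.; Wang, C. Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. *arXiv* **2025**, arXiv:2505.20022.
10. Wang, L.; Brown, L.D.; Cai, T.T.; Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **2008**, *36*, 646–664.
11. Stone, C.J. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **1980**, *8*, 1348–1360.
12. Fan, J.; Truong, Y.K. Nonparametric regression with errors in variables. *Ann. Statist.* **1993**, *21*, 1900–1925.
13. Perry, A.; Weed, J.; Bandeira, A.S.; Rigollet, P.; Singer, A. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* **2019**, *1*, 497–517.
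14. Polyanskiy, Y.; Wu, Y. Application of information-percolation method to reconstruction problems on graphs. *arXiv* **2018**, arXiv:1806.04195.
15. Abbe, E.; Boix-Adserà, E. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* **2020**, *30*, 1066–1090.
16. Chesher, A. The effect of measurement error. *Biometrika* **1991**, *78*, 451–462.
17. Anderson, T.W.; Hsiao, C. Estimation of dynamic models with error components. *J. Am. Statist. Assoc.* **1981**, *76*, 598–606.
18. Newey, W.K.; Robins, J.M. Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv* **2018**, arXiv:1801.09138.
19. Allouche, J.-P.; Shallit, J. The ubiquitous Prouhet–Thue–Morse sequence. In *Sequences and Their Applications*; Springer: London, UK, 1999; pp. 1–16.
20. Bradley, R.C. Approximation theorems for strongly mixing random variables. *Michigan Math. J.* **1983**, *30*, 69–81.
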